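\documentclass[11pt,journal,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{discussion}{Discussion}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hmm}{\widehat{m}}

\begin{document}

\title{The Generalized Cut-Set Bound\\ from One Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the generalized cut-set bound of Gohari and
Anantharam, which concerns lossy computation of functions of correlated
sources over a memoryless network with finite alphabets. For every code
and every cut, the difference between the two sides of the bound is shown
to be a normalized relative entropy. The input distributions in the bound
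range over the closure of a given permissible set. The original statement
omits the closure, and an example shows that it is needed.
\end{abstract}

\section{Introduction}

A discrete memoryless general multiterminal network (GMN) connects $m$
parties through one noisy channel, to which each party supplies an input
and from which each receives an output. When the parties send independent
messages, the cut-set bound \cite{ElGamal}, \cite[Theorem
15.10.1]{CoverThomas} limits the total rate from any group of parties to
the others. Gohari and Anantharam \cite[Theorem 1]{GA} extended this bound
to parties that observe correlated sources and wish to estimate functions
of all the sources within given distortions. In their bound the rate
across a cut is replaced by the information that the estimates on one side
carry about the sources on the other, given the sources on the first side.
The purpose of this paper is to give a simpler proof of that theorem.

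The proof in \cite{GA} uses a potential function that assigns a region of
Euclidean space to each network. It verifies three properties of this
function, follows the region through the stages of the communication,
reduces the source term to a single letter, and perturbs the estimates so
that they meet the distortion constraints exactly. The shortest other
route we know is to adapt the textbook chain rule proof of the cut-set
bound. The network half of that argument is written out by Xu and Raginsky
\cite[proof of Lemma 2]{XuRaginsky} for networks of point-to-point links.
Related outer bounds for two-way channels can be found in \cite{Weng}.
Both routes introduce a mutual information between blocks of length $n$,
and bound it from above using the channel and from below using the source.

The proof given here needs neither of these two bounds. In the actual
system the sources come first and the channel outputs follow. We generate
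the same variables in another order. The receiving side of the cut first
runs the code alone, against a simulated channel, and computes its
estimates. The sources on the sending side are drawn afterwards, to fit
these estimates. The relative entropy between the two experiments is
\emph{exactly} $n$ times the slack in the cut-set inequality, so the slack
is non-negative. Carath\'eodory's theorem and a convergent subsequence
then give the theorem, with the same alphabet size for the time-sharing
variable as in \cite{GA}. The passage to the limit requires the set of
permissible input distributions to be closed, or to be replaced by its
closure. This is not mentioned in \cite{GA}, and we show that the
statement can fail without it.

The ingredients of the second experiment have precedents. Comparing a code
with its behavior over an auxiliary channel is the idea of the
meta-converse \cite{PPV}. The closest construction is the simulating
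distribution of Fong and Tan \cite[Lemma 4]{FongTan}, who run one side of
a cut against a simulated channel to prove strong converses for
independent messages. Our simulated channel is theirs with R\'enyi
parameter one, but in their construction the messages keep their true law.
Drawing a source symbol from its estimate is the backward test channel of
rate distortion theory \cite[Ch.~10]{CoverThomas}, and Kostina and Verd\'u
\cite[Theorem 1]{KostinaVerdu} treat a source and a point-to-point channel
within one change of measure. What we add is to combine the simulated
channel with the backward channel induced by the code itself, which turns
the bound for each code into an identity. The use of Carath\'eodory's
theorem is as in \cite{GA}.

Section \ref{sec:def} sets up the model. Section \ref{sec:results} states
the theorem and the identity, and Section \ref{sec:proofs} proves both.
The Appendix contains the example concerning the closure, and is not used
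in the proofs.

\section{Definitions and Notation}\label{sec:def}

\begin{table}[ht]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline
$[k]$ & The set $\{1,\dots,k\}$\\
$T$, $S$ & Sending side $T\subseteq[m]$ and receiving side $S=[m]\setminus T$ of a cut\\
$W^{(i)}$, $\hM^{(i)}$ & Source and estimate of party $i$\\
$X^{(i)}$, $Y^{(i)}$ & Channel input and output of party $i$\\
$p(w)$, $q(y|x)$ & Source distribution and network\\
$\Psi$, $\overline{\Psi}$ & A permissible set of input distributions and its closure\\
\hline
\end{tabular}
\end{table}

The model is that of \cite{GA}, and Table \ref{tab:notation} lists the
main symbols. All alphabets are finite and logarithms are to base two.
Superscripts refer to parties and subscripts to time. Thus
$X=(X^{(1)},\dots,X^{(m)})$, $X^T=(X^{(i)}:i\in T)$ and
$X_{1:k}=(X_1,\dots,X_k)$. Marginals and conditionals of a distribution
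are denoted by the same letter as the distribution. When the conditioning
event has probability zero, the conditional is taken to be an arbitrary
fixed distribution. The relative entropy of two probability distributions
on a finite set is $\KL(P\|Q)=\E_P[\log(P/Q)]$. It is non-negative by
Jensen's inequality.

A GMN is a conditional distribution $q(y|x)$. The source tuples
$W_1,W_2,\dots$ are i.i.d.\ with distribution $p(w)$, and party $i$
observes their $i$th components. It wishes to estimate the values
$f^{(i)}(W_k)\in\mathcal{M}^{(i)}$ under a distortion function
$\Delta^{(i)}:\mathcal{M}^{(i)}\times\mathcal{M}^{(i)}\to[0,\infty)$.

\begin{definition}\label{def:code}
An \emph{$(n)$-code} consists of functions $\zeta_k^{(i)}$ and
$\vartheta^{(i)}$, for $i\in[m]$ and $k\in[n]$, which give the inputs and
the estimates:
\begin{equation}\label{eq:code}
x_k^{(i)}=\zeta_k^{(i)}\big(w_{1:n}^{(i)},y_{1:k-1}^{(i)}\big),\qquad
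\hmm_{1:n}^{(i)}=\vartheta^{(i)}\big(w_{1:n}^{(i)},y_{1:n}^{(i)}\big).
\end{equation}
We call $\omega=(w_{1:n},y_{1:n})$ a \emph{transcript}, and always regard
$x_k$ and $\hmm_k$ as the functions of $\omega$ given by \eqref{eq:code}.
When the code is used on the network, the transcript has distribution
\begin{equation}\label{eq:law}
P(\omega)=\prod_{k=1}^n p(w_k)\,q(y_k|x_k).
\end{equation}
\end{definition}

\begin{definition}\label{def:admissible}
The source is \emph{admissible} at distortions $D^{(1)},\dots,D^{(m)}\ge0$
if, for each $\epsilon>0$ and all large $n$, some $(n)$-code satisfies
\begin{equation}\label{eq:dist}
\frac1n\sum_{k=1}^n\E\,\Delta^{(i)}\big(f^{(i)}(W_k),\hM_k^{(i)}\big)
\le D^{(i)}+\epsilon\qquad\text{for all }i\in[m].
\end{equation}
\end{definition}

\begin{definition}\label{def:permissible}
For a given source and network, a set $\Psi$ of input distributions is
\emph{permissible} if it contains the distribution of $X_k$ for every code
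and every time $k$.
\end{definition}

\section{Statement of the results}\label{sec:results}

\begin{theorem}[Generalized cut-set bound \cite{GA}]\label{thm:main}
Let the source $p(w)$ be admissible over the GMN $q(y|x)$ at distortions
$D^{(i)}\ge0$, and let $\Psi$ be a permissible set. Then there exist
\begin{itemize}
\item a distribution $q(x,z)$, where $Z$ has an alphabet of size $2^m-1$
and $q(x|z)\in\overline{\Psi}$ for every $z$;
\item a distribution $p(w,\hmm)$ with marginal $p(w)$, under which
$\E\,\Delta^{(i)}\big(f^{(i)}(W),\hM^{(i)}\big)\le D^{(i)}$ for every $i$,
\end{itemize}
such that for all $T\subseteq[m]$ simultaneously, with $S=[m]\setminus T$,
\begin{equation}\label{eq:main}
I\big(W^T;\hM^S\,\big|\,W^S\big)\le I\big(X^T;Y^S\,\big|\,X^S,Z\big),
\end{equation}
where $(X,Y,Z)$ has distribution $q(x,z)q(y|x)$. For any $\delta>0$ one
can also have $q(x|z)\in\Psi$ for every $z$, provided $\delta$ is added to
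the right side of \eqref{eq:main}.
\end{theorem}

\begin{remark}
For closed $\Psi$ this is exactly Theorem 1 of \cite{GA}. The two choices
used there, all input distributions and all product distributions, are
closed. The statement in \cite{GA} has $\Psi$ in place of
$\overline{\Psi}$ for an arbitrary permissible set. The Appendix shows
that this literal version is false, so that neither the closure nor the
term $\delta$ can be dropped.
\end{remark}

The classical setting is recovered as in \cite{GA}.

\begin{corollary}\label{cor:classical}
Let $U^{(i,j)}$, $i,j\in[m]$, be independent messages with entropies
$R^{(i,j)}$. Suppose that $W^{(i)}=(U^{(i,j)}:j\in[m])$ and
$f^{(j)}(W)=(U^{(i,j)}:i\in[m])$, and that the source is admissible at
zero Hamming distortion. Then some $q(x,z)$ as in Theorem \ref{thm:main}
satisfies
\[
\sum_{i\in T,\,j\in S}R^{(i,j)}\le I\big(X^T;Y^S\,\big|\,X^S,Z\big)
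\qquad\text{for all }T\subseteq[m].
\]
\end{corollary}

\subsection{The Main Lemma}

Fix an $(n)$-code and observe it at a random time. That is, let $Z$ be
uniform on $[n]$ and independent of the transcript, put
\[
(W,\hM,X,Y)=(W_Z,\hM_Z,X_Z,Y_Z),
\]
and let $r$ be the distribution of $(Z,W,\hM,X,Y)$. These variables do not
depend on a cut. If $\pi_k$ denotes the distribution of $X_k$, then
\eqref{eq:law} gives
\begin{equation}\label{eq:marginals}
r(w)=p(w),\qquad r(z,x,y)=\tfrac1n\,\pi_z(x)\,q(y|x).
\end{equation}
Also, $\E\,\Delta^{(i)}\big(f^{(i)}(W),\hM^{(i)}\big)$ is the left side of
\eqref{eq:dist}.

\begin{lemma}\label{lem:main}
For every $(n)$-code and every $T\subseteq[m]$, there is a probability
distribution $Q$ on transcripts such that
\begin{equation}\label{eq:identity}
I\big(X^T;Y^S\,\big|\,X^S,Z\big)-I\big(W^T;\hM^S\,\big|\,W^S\big)
=\frac1n\,\KL(P\|Q).
\end{equation}
In particular, the left side is non-negative.
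\end{lemma}

\begin{discussion}
For comparison, the chain rule route obtains the sign of
\eqref{eq:identity} from four inequalities:
\begin{align*}
nI\big(W^T;\hM^S\big|W^S\big)
&\le\sum_{k}I\big(W_k^T;\hM_k^S\big|W_k^S\big)
\le I\big(W_{1:n}^T;\hM_{1:n}^S\big|W_{1:n}^S\big)\\
&\le I\big(W_{1:n}^T;Y_{1:n}^S\big|W_{1:n}^S\big)
\le\sum_{k}I\big(X_k^T;Y_k^S\big|X_k^S\big).
\end{align*}
Each has its own justification. In order, these are convexity, a chain
rule expansion for the source, data processing, and a chain rule expansion
for the network together with its Markov chains. The proof below uses none
of these steps and none of the three intermediate quantities. It checks
that one product sums to one, and takes the expectation of a logarithm.
\end{discussion}

\section{Proofs}\label{sec:proofs}

\begin{IEEEproof}[Proof of Lemma \ref{lem:main}]
Split each factor of \eqref{eq:law} along the cut, and define $Q$ by
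changing the two middle factors:
\begin{alignat*}{4}
P(\omega)&=\prod_{k=1}^n p(w_k^S)\;&&q(y_k^S|x_k)\;&&p(w_k^T|w_k^S)\;
&&q(y_k^T|x_k,y_k^S),\\
Q(\omega)&=\prod_{k=1}^n p(w_k^S)\;&&r(y_k^S|x_k^S,Z=k)\;
&&r(w_k^T|w_k^S,\hmm_k^S)\;&&q(y_k^T|x_k,y_k^S).
\end{alignat*}
Then $Q$ is a probability distribution, because it is the law obtained by
drawing the symbols in the order
\[
w_1^S,\dots,w_n^S,\quad y_1^S,\dots,y_n^S,\quad
w_1^T,\dots,w_n^T,\quad y_1^T,\dots,y_n^T,
\]
each from its own factor. Every factor is conditioned only on symbols
drawn earlier: by \eqref{eq:code}, $x_k^S$ is a function of
$(w_{1:n}^S,y_{1:k-1}^S)$, $\hmm_k^S$ is a function of
$(w_{1:n}^S,y_{1:n}^S)$, and $x_k$ is a function of $(w_{1:n},y_{1:k-1})$.

If $P(\omega)>0$, then $r(k,w_k,\hmm_k,x_k,y_k)\ge P(\omega)/n>0$ for each
$k$, so all the factors above are positive. The outer factors cancel in
$P/Q$. Writing the average over $k$ as an expectation over $Z$, we get
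\[
\frac1n\,\KL(P\|Q)
=\E\log\frac{q(Y^S|X)}{r(Y^S|X^S,Z)}
-\E\log\frac{r(W^T|W^S,\hM^S)}{p(W^T|W^S)}.
\]
By \eqref{eq:marginals}, $q(Y^S|X)=r(Y^S|X,Z)$ and
$p(W^T|W^S)=r(W^T|W^S)$ almost surely. The two expectations are therefore,
by definition, the two mutual informations in \eqref{eq:identity}.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Both sides of \eqref{eq:main} vanish if $T$ or $S$ is empty, which leaves
$2^m-2$ cuts. For an input distribution $\pi$, let
$g(\pi)\in\mathbb{R}^{2^m-2}$ list the values of $I(X^T;Y^S|X^S)$ on these
cuts under $\pi(x)q(y|x)$. For a distribution $\mu$ of $(W,\hM)$, let
$s(\mu)$ list the values of $I(W^T;\hM^S|W^S)$. Both maps are continuous,
since the alphabets are finite.

Given $\epsilon>0$, take a code satisfying \eqref{eq:dist} and let
$\mu(w,\hmm)=r(w,\hmm)$. Then $\mu$ has marginal $p(w)$ and distortions at
most $D^{(i)}+\epsilon$. Coordinate by coordinate,
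\begin{equation}\label{eq:cara}
s(\mu)\le\frac1n\sum_{k=1}^n g(\pi_k)=\sum_{z=1}^{2^m-1}\lambda_z\,g(\rho_z)
\end{equation}
for some probability vector $\lambda$ and some
$\rho_z\in\{\pi_1,\dots,\pi_n\}\subseteq\Psi$. The inequality is Lemma
\ref{lem:main}. The equality is Carath\'eodory's theorem \cite[Theorem
17.1]{Rockafellar}: a point in the convex hull of a subset of
$\mathbb{R}^c$ is a convex combination of $c+1$ points of that subset, not
necessarily distinct.

The tuple $(\mu,\lambda,\rho_1,\dots,\rho_{2^m-1})$ lies in a product of
probability simplices that depends on neither $\epsilon$ nor $n$. Hence it
converges along some sequence $\epsilon\to0$. In the limit,
$\rho_z\in\overline{\Psi}$, the distribution $\mu$ has marginal $p(w)$ and
distortions at most $D^{(i)}$, and $s(\mu)\le\sum_z\lambda_zg(\rho_z)$ by
continuity. This is \eqref{eq:main} for $p(w,\hmm)=\mu(w,\hmm)$ and
$q(x,z)=\lambda_z\rho_z(x)$. For the last assertion, replace each $\rho_z$
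by a member of $\Psi$ so close to it that no coordinate of $g$ changes by
more than $\delta$.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Corollary \ref{cor:classical}]
Zero Hamming distortion forces $\hM^{(j)}=f^{(j)}(W)$ almost surely in
Theorem \ref{thm:main}. The left side of \eqref{eq:main} is then
$H(\hM^S|W^S)$, which equals $\sum_{i\in T,\,j\in S}R^{(i,j)}$ by
independence.
\end{IEEEproof}

\appendix[The closure cannot be omitted]

Let $m=2$, and let the network be a noiseless binary link,
$Y^{(2)}=X^{(1)}\in\{0,1\}$. The source $W^{(1)}$ is uniform on three
letters, and party 2 wishes to estimate it under Hamming distortion. The
alphabets of $W^{(2)}$, $X^{(2)}$, $Y^{(1)}$ and $\hM^{(1)}$ have one
letter each, and $\Delta^{(1)}=0$.

We use two standard facts \cite[Ch.~10]{CoverThomas}. First, the minimum
of $I(W^{(1)};\hM^{(2)})$ subject to $\Pr(W^{(1)}\ne\hM^{(2)})\le d$ is
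\[
R(d)=\log3-h(d)-d,\qquad 0\le d\le 2/3,
\]
where $h$ is the binary entropy function. Second, if $R(d)<1$ and
$\eta>0$, then for all large $n$ a block of $n$ source symbols can be
described by $n$ bits with expected average distortion at most $d+\eta$.

The function $R$ decreases continuously and strictly from $\log 3$ to $0$,
so there is a $D^{(2)}\in(0,2/3)$ with $R(D^{(2)})=1$. The source is
admissible at this distortion. Indeed, for small $\epsilon$, apply the
second fact with $d=D^{(2)}+\epsilon/2$ and $\eta=\epsilon/2$, and send
the $n$ bits over the link.

Let $\Psi$ consist of all input distributions with
$\Pr(X^{(1)}=1)\ne1/2$. Codes are deterministic, both here and in
\cite{GA}. So in any $(n)$-code $X_k^{(1)}$ is a function of
$W_{1:n}^{(1)}$, and $\Pr(X_k^{(1)}=1)$ is an integer multiple of
$3^{-n}$. Hence $\Psi$ is permissible. If \eqref{eq:main} held with
$q(x|z)\in\Psi$ for every $z$, the cut $T=\{1\}$ would give
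\[
1=R(D^{(2)})\le I\big(W^{(1)};\hM^{(2)}\big)
\le I\big(X^{(1)};Y^{(2)}\,\big|\,Z\big)=H\big(X^{(1)}\,\big|\,Z\big)<1,
\]
a contradiction.

\end{document}
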